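\documentclass[runningheads]{llncs}

\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\low}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Tightness of Minimal Per-Flow Backlog and Delay Bounds in Nested FIFO Tandems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tightness of Minimal Per-Flow Bounds in Nested FIFO Tandems}
\institute{}

\maketitle

\begin{abstract}
Network Calculus (NC) obtains per-flow guarantees under FIFO scheduling from a family of residual service curves with a free parameter $\theta$. Much work has gone into optimizing these parameters, and even the optimal bounds are known not to be tight in general. In this paper, we determine how far they can be from the true worst case. We consider nested tandems of $n$ FIFO servers with fluid traffic, min-plus service curves and no link shaping. For concave piecewise-linear arrival curves and convex piecewise-linear service curves, the minimal backlog and delay bounds are at most $n$ times the worst case. This factor is best possible for every $n$, even for arrival curves with two segments. For token buckets and rate-latency servers, the largest ratio drops to $\Theta(\log n)$. In that case we also give an explicit formula for the minimal bounds, and a two-pass algorithm that finds all optimal parameters in near-linear time without solving linear programs. Hence the worst-case backlog and delay of such tandems can be approximated within a logarithmic factor in near-linear time.
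\end{abstract}

\section{Introduction}

Flows that share a traffic class are usually served in First-In First-Out (FIFO) order. To size a buffer or to verify a deadline for one of them, the flow of interest (foi), its share of the service has to be separated from that of the cross traffic. Network Calculus (NC) \cite{LT01,BBC18} does so with the family of residual service curves \cite{Cruz98}
\begin{equation*}
 \beta^1_\theta(t)=[\beta(t)-\alpha_2(t-\theta)]^+\wedge\delta_\theta(t),\qquad\theta\ge0,
\end{equation*}
where $\beta$ is the service curve of the aggregate and $\alpha_2$ the arrival curve of the cross traffic. Wildberger, Hamscher and Schmitt \cite{WHS25} found the backlog-minimizing $\theta$ at a single server under piecewise-linear (PWL) curves. Minimality within the family does not tell us, however, how much of the resulting buffer can ever be filled. This leads to our question: \emph{if every $\theta$ in a network is chosen optimally, how far can the bound be from the true worst case?}

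The natural setting is a \emph{nested} tandem, where any two paths are disjoint or one contains the other. In such tandems every cross flow can be subtracted exactly once, and other networks are analyzed by cutting them into nested tandems \cite{LMS08,SB21}. The minimal delay bound is known as the least upper delay bound (LUDB). For token buckets, it has a closed form under one-hop cross traffic \cite{LMS05} and in sink trees, where it is tight \cite{LMMS06}. Bisti et al.\ \cite{BLMS12} showed that it is not tight in general and assessed the gap numerically. In general nested tandems, the parameters are found by solving a collection of linear programs \cite{BLMS12,SB21} or by non-linear programming \cite{HB25}. The former approach was recently extended to shaped traffic with two-segment curves \cite{Sch26}. The exact worst-case delay is given by a mixed-integer program of exponential size \cite{BS15}, whose polynomial-size relaxation has been evaluated experimentally \cite{Bou22}. We are not aware of an approximation guarantee on general nested tandems for the LUDB or for any polynomial-time FIFO analysis.

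For nested tandems of $n$ servers in the fluid model of Section~\ref{sec:model}, we prove the following results. Each holds for both backlog and delay.
\begin{itemize}
\item In Section~\ref{sec:pwl}, we show that under PWL concave arrival curves and PWL convex service curves, the supremum of the ratio between the minimal bound and the worst case is exactly $n$. In particular, the single-server bound of \cite{WHS25} is exact. With one-hop cross traffic only, the ratio can still be as large as $n/\log_2(2n+1)$.
\item In Section~\ref{sec:calc}, we solve the parameter optimization for token buckets and rate-latency servers. The minimal bounds are affine in the bursts, and two passes over the flows yield all optimal parameters.
\item In Section~\ref{sec:tb}, we prove our main result: for token buckets and rate-latency servers the ratio is $O(\log n)$, whatever the rates, bursts and nesting depth, and this order is attained. The ratio is also at most the largest number of different servers at which the flows of one server end. This number is at most $2$ for one-hop cross traffic.
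\end{itemize}

\section{Network Calculus Background}

All curves are non-negative, non-decreasing and zero for $t\le0$, unless stated otherwise. We write $[x]^+=\max\{x,0\}$. The impulse function $\delta_T$ is $0$ up to time $T$ and $\infty$ afterwards. The lower non-decreasing closure of an arbitrary function $\beta$ is $\beta_\downarrow(t)=\inf_{u\ge t}\beta(u)$.

\begin{defn}[Operators]
The min-plus convolution, the vertical deviation and the horizontal deviation are
\begin{gather*}
\alpha\otimes\beta(t)=\inf_{0\le s\le t}\{\alpha(s)+\beta(t-s)\},\qquad
v(\alpha,\beta)=\sup_{t\ge0}\{\alpha(t)-\beta(t)\},\\
h(\alpha,\beta)=\sup_{t\ge0}\inf\{d\ge0\mid\alpha(t)\le\beta(t+d)\}.
\end{gather*}
\end{defn}

\begin{defn}[Arrival and Service Curves]
A cumulative arrival process $A$ has arrival curve $\alpha$ if $A(t)-A(s)\le\alpha(t-s)$ for all $s\le t$. A system with departure process $D\le A$ offers the service curve $\beta$ if $D\ge A\otimes\beta$.
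\end{defn}

A \emph{token bucket} is $\gamma_{r,b}(t)=b+rt$ for $t>0$, and a \emph{rate-latency} curve is $\beta_{R,T}(t)=R[t-T]^+$. A \emph{PWL concave} curve is a finite minimum of token buckets, and a \emph{PWL convex} curve is a finite maximum of rate-latency curves. The convolution of concave curves equals their minimum \cite{LT01}.

\begin{thm}[Bounds and Concatenation \cite{LT01}]\label{thm:basic}
If a flow with arrival curve $\alpha$ is offered the service curve $\beta$, then its largest backlog $v(A,D)$ is at most $v(\alpha,\beta)$, and its largest delay $h(A,D)$ is at most $h(\alpha,\beta)$. Systems in sequence offer the convolution of their service curves.
\end{thm}

\begin{thm}[FIFO Residual Service \cite{Cruz98,LT01}]\label{thm:res}
Let a FIFO system offer $\beta$ to the aggregate of two flows, the second of which has arrival curve $\alpha_2$. Then the first flow is offered $(\beta^1_\theta)_\downarrow$ for every $\theta\ge0$.
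\end{thm}

\section{System Model}\label{sec:model}

In this section, we define the two things to be compared: the worst case of a tandem and its minimal bounds.

\begin{defn}[Nested Tandem]
There are servers $1,\dots,n$ with PWL convex service curves $\beta_k$, and finitely many flows $f$ with PWL concave arrival curves $\alpha_f$ of long-term rate $r_f$. The path of a flow is an interval of servers, and any two paths are disjoint or nested. The foi, denoted by $0$, crosses all servers and has $r_0>0$. At each server $k$, the rates $r_f$ sum to at most the long-term rate of $\beta_k$. We speak of a \emph{token-bucket tandem} if $\alpha_f=\gamma_{r_f,b_f}$ and $\beta_k=\beta_{R_k,T_k}$ for all $f$ and $k$.
\end{defn}

We write $k\in f$ if $f$ crosses server $k$, $a_f$ for the first server of $f$, and $|f|$ for the number of its servers.

\paragraph{Worst case.}
Traffic is fluid, so cumulative processes are continuous, and a burst may be sent in an arbitrarily short time. A \emph{trajectory} consists of arrival and departure processes $A_f^k$ and $D_f^k$ for $k\in f$, with $A_f^{k+1}=D_f^k$ along each path, such that:
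\begin{itemize}
\item the source process $A_f=A_f^{a_f}$ has arrival curve $\alpha_f$;
\item the aggregates $A^k$ and $D^k$ at server $k$ satisfy $D^k\ge A^k\otimes\beta_k$;
\item for each $k$ and $t$ there is $u\le t$ with $D_f^k(t)=A_f^k(u)$ for all $f\ni k$ (FIFO).
\end{itemize}
There are no link shaping constraints. Any continuous non-decreasing $D^k$ between $A^k\otimes\beta_k$ and $A^k$ is allowed, and FIFO then determines the $D_f^k$. The \emph{worst-case backlog} $Q$ and the \emph{worst-case delay} $W$ are the suprema of $v(A_0,D_0^n)$ and $h(A_0,D_0^n)$ over all trajectories.

Let $\pi_k(t)$ be the largest $u$ in the FIFO condition; it is non-decreasing in $t$. The \emph{trace} of a time $t$ at the output of server $k$ is given by $t_k=t$ and $t_{j-1}=\pi_j(t_j)$ for $j=k,\dots,1$. Since $D_0^n(t)=A_0(t_0)$, we have
\begin{equation}\label{eq:trace}
t_n-t_0\le w\text{ for all traces}\quad\Longrightarrow\quad W\le w\ \text{ and }\ Q\le\alpha_0(w).
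\end{equation}
A \emph{witness} for $t$ at server $k$ is a time $s\le t$ with $D^k(t)\ge A^k(s)+\beta_k(t-s)$. It exists by continuity and satisfies $s\le\pi_k(t)$. We trace it back from $s_{k-1}=s$. Then $s_j\le t_j$ for all $j<k$, and
\begin{equation}\label{eq:key}
\beta_k(t-s)\le\sum_{f\ni k}\bigl(A_f(t_{a_f-1})-A_f(s_{a_f-1})\bigr).
\end{equation}

\paragraph{Minimal bounds.}
We arrange the flows by path inclusion in the \emph{nesting tree} \cite{LMS08}. Flows with equal paths are ordered arbitrarily, and the foi is the root. Each server is a leaf attached to the lowest flow that crosses it. We write $g\preceq f$ if the flow $g$ equals $f$ or lies below it.

Given one parameter $\theta_f\ge0$ per cross flow, curves are computed from the leaves upwards. A leaf $k$ has the curve $\beta_k$. For a flow $f$, let $C_f$ be the convolution of the curves of its children. A cross flow $f$ has the curve
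\begin{equation*}
S_f=\bigl([C_f-\alpha_f(\cdot-\theta_f)]^+\wedge\delta_{\theta_f}\bigr)_\downarrow .
\end{equation*}

\begin{defn}[Minimal Bounds]
The minimal backlog bound and the minimal delay bound are $Q^*=\inf_\theta v(\alpha_0,C_0)$ and $W^*=\inf_\theta h(\alpha_0,C_0)$.
\end{defn}

By Thms.~\ref{thm:basic} and~\ref{thm:res}, $Q\le Q^*$ and $W\le W^*$. For one server and one cross-traffic aggregate, $Q^*$ is the bound computed in \cite{WHS25}. For token-bucket tandems, $W^*$ is the LUDB. The following lemma reduces guarantees on the backlog to guarantees on the delay. All lemmas are proved in the Appendix.

\begin{lem}\label{lem:transfer}
Let $c\ge1$. Suppose that for every $d>0$, the tandem in which $\alpha_0$ is replaced by $\alpha_0^d(t)=\alpha_0(d+t)-\alpha_0(d)$ satisfies $W^*\le cW$. Then the original tandem satisfies $Q^*\le cQ$.
\end{lem}

\section{Tightness of Minimal Bounds under PWL Curves}\label{sec:pwl}

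We begin with a guarantee that follows from a simple choice of the parameters. We then show that no optimization can improve it in general.

\begin{thm}\label{thm:n}
Every nested tandem satisfies $Q^*\le nQ$ and $W^*\le nW$. In particular, the minimal bounds at a single server are exact.
\end{thm}

\begin{proof}
Let $h_k=h(\sum_{f\ni k}\alpha_f,\beta_k)$, so that $\beta_k\ge\delta_{h_k}\otimes\sum_{f\ni k}\alpha_f$. For each flow, put $\theta_f=\sum_{k\in f}h_k$ and $\bar\alpha_f=\sum_{g\succeq f}\alpha_g$. We claim that $C_f\ge\delta_{\theta_f}\otimes\bar\alpha_f$.

If the claim holds for a child flow $c$ of $f$, then $S_c\ge\delta_{\theta_c}\otimes\bar\alpha_f$. A leaf $k$ of $f$ has $\beta_k\ge\delta_{h_k}\otimes\bar\alpha_f$. Since $\bar\alpha_f\otimes\bar\alpha_f=\bar\alpha_f$, the claim follows by induction. At the root it gives $W^*\le\sum_kh_k$.

Now fix $k$. Let every flow through $k$ send $\min\{\alpha_f(t),\Lambda t\}$, let all other servers forward without delay, and let $D^k=A^k\otimes\beta_k\le\beta_k$. If $\beta_k(t+d)<\sum_{f\ni k}\alpha_f(t)$, then $\pi_k(t+d)<t$ for large $\Lambda$. As $A_0$ is strictly increasing, the foi has delay at least $d$. Hence $W\ge h_k$ for every $k$, and $W^*\le nW$. Lem.~\ref{lem:transfer} gives the claim on the backlog. \qed
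\end{proof}

To reach the factor $n$, we make each server slightly too slow for the sum of the peak rates. A server then builds a queue only while all its flows send close to their peak rates. All servers must share one peak period, but the residual service curves charge it to each of them.

\begin{thm}\label{thm:sharp}
For every $n\ge1$ and $0<\eta<1$, there is a nested tandem of $n$ constant-rate servers, with arrival curves of at most two segments and positive long-term rates, such that $Q,W\le1$ and $Q^*,W^*\ge(1-\eta)n$.
\end{thm}

\begin{proof}
Let $M=\max\{3,2n/\eta\}$, $P_k=M^{n+1-k}$, $p_k=P_k-P_{k+1}$ and $\tau=P_1$. The foi has $\alpha_0(t)=t$. For $k=1,\dots,n$, a cross flow $f_k$ crosses the servers $1,\dots,k$, and
\begin{equation*}
\alpha_{f_k}(t)=p_k\min\Bigl\{t,\ \tau+\frac{t-\tau}{8}\Bigr\},\qquad
\beta_k(t)=R_kt,\qquad R_k=\frac{\tau}{\tau+1}P_k .
\end{equation*}
The peak rates at server $k$ sum to $P_k$. The long-term rates sum to $1+(P_k-1)/8\le P_k/2\le R_k$.

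\underline{Worst case:} Take a time $u_n$ at the output of server $n$. For $k=n,\dots,1$, let $u_{k-1}$ be a witness for $u_k$ at server $k$. Let $y_k$ be the entry of index $0$ in the trace of $u_k$, so that $u_0=y_0\le\dots\le y_n$. The unused peak capacity of $f_n$ in $[y_{k-1},y_k]$ is
\begin{equation*}
e_k=p_n(y_k-y_{k-1})-\bigl(A_{f_n}(y_k)-A_{f_n}(y_{k-1})\bigr)\ge0 .
\end{equation*}
With $\ell=y_n-y_0$, the arrival curve of $f_n$ gives $\sum_ke_k\ge\frac78p_n[\ell-\tau]^+\ge[\ell-\tau]^+$. By Eq.~\eqref{eq:key}, $R_k(u_k-u_{k-1})\le P_k(y_k-y_{k-1})-e_k$. We divide by $R_k$, use $R_k\le\tau$, and sum over $k$:
\begin{equation*}
u_n-y_0\le(1+1/\tau)\,\ell-[\ell-\tau]^+/\tau\le\ell+1 .
\end{equation*}
Thus $u_n-y_n\le1$, and Eq.~\eqref{eq:trace} gives $Q,W\le1$.

\underline{Minimal bounds:} Fix any parameters. Write $\theta_k$ and $S_k$ for $\theta_{f_k}$ and $S_{f_k}$, and let $S_0=\delta_0$, so that $C_{f_k}=S_{k-1}\otimes\beta_k$. We show that for every $k$,
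\begin{equation*}
\text{(i) }\ S_k(k(1-\eta))=0\qquad\text{or}\qquad\text{(ii) }\ S_k(\tau)\le P_{k+1}(\tau-n).
\end{equation*}
Statement (i) holds for $k=0$ and whenever $\theta_k\ge k(1-\eta)$. So let $\theta_k<k(1-\eta)$, and note that $k(1-\eta)\le n\le\tau$.

If (ii) holds for $k-1$, then $C_{f_k}(\tau)\le P_k(\tau-n)$ and $\alpha_{f_k}(\tau-\theta_k)\ge p_k(\tau-n)$. This gives (ii) for $k$.

If (i) holds for $k-1$, put $t=\tau+k(1-\eta)$. Then $\alpha_{f_k}(t-\theta_k)\ge p_k\tau$, and
\begin{equation*}
C_{f_k}(t)\le R_k(\tau+1-\eta)=P_k\tau-\eta R_k\le P_k\tau-nP_{k+1}.
\end{equation*}
Hence $S_k(\tau)\le S_k(t)\le P_{k+1}(\tau-n)$, which is again (ii).

Since $C_0=S_n$, either statement implies $v(\alpha_0,C_0)\ge(1-\eta)n$. Finally, $h(\alpha_0,C_0)=v(\alpha_0,C_0)$ because $\alpha_0(t)=t$. \qed
\end{proof}

This example is deeply nested. Almost the same loss occurs when each cross flow visits a single server, that is, when $n$ systems of the kind studied in \cite{WHS25} are put in sequence.

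\begin{thm}\label{thm:onehop}
Let $\alpha_0(t)=t$ and $\beta_k(t)=2t$. Let server $k$ carry a one-hop cross flow $f_k$ with arrival curve $\min\{(1+2/\tau_k)t,\ \tau_k+2\}$, where $\tau_k=(3n)^k$. Then $Q^*,W^*\ge n$, whereas $Q,W\le\log_2(2n+1)$.
\end{thm}

\begin{proof}
\underline{Minimal bounds:} Put $x_k=1$ if $\theta_{f_k}\ge1$, and $x_k=\theta_{f_k}+\tau_k$ otherwise. In both cases $S_{f_k}(x_k)\le x_k-1$. Hence $C_0(\sum_kx_k)\le\sum_kx_k-n$, and both deviations are at least $n$.

\underline{Worst case:} For a time $t$ at the output of server $k$, let $d_k(t)=t-t_0$, and let $d_0=0$. Put $u=\pi_k(t)$ and take a witness $s$. Let $\ell=u-s$, and let $X$ be the amount that $f_k$ sends in $[s,u]$. Then $\xi=X/(\tau_k+2)\le\min\{1,\ell/\tau_k\}$, so $X-\ell\le2\xi$. Eq.~\eqref{eq:key} gives $2(t-s)\le\ell-d_{k-1}(u)+d_{k-1}(s)+X$, that is,
\begin{equation}\label{eq:avg}
2d_k(t)\le d_{k-1}(u)+d_{k-1}(s)+X-\ell\le d_{k-1}(u)+d_{k-1}(s)+2\xi .
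\end{equation}
Thus $d_k\le k$. The first inequality also gives $t-s\le\ell+d_k(t)\le\tau_k+2n\le2\tau_k$.

Let $\varphi_k(t)=2^{d_k(t)}-1$. Let $F_k$ be the supremum of $\sum_{t\in E}\varphi_k(t)$ over finite sets $E$ whose points are at least $3\tau_k$ apart, so $F_0=0$. For such a set, the intervals $[s,u]$ are at least $\tau_k\ge3\tau_{k-1}$ apart. Their values $\xi$ sum to at most $1$, since $f_k$ sends at most $\tau_k+2$ in total. We use $2^\xi\le1+\xi$ and distinguish two cases for each $t\in E$.

If $\ell\ge3\tau_{k-1}$, we replace $t$ by both $s$ and $u$. By Eq.~\eqref{eq:avg} and convexity,
\begin{equation*}
\varphi_k(t)\le2^{\xi-1}\bigl(\varphi_{k-1}(s)+\varphi_{k-1}(u)\bigr)+2^\xi-1\le\varphi_{k-1}(s)+\varphi_{k-1}(u)+\xi .
\end{equation*}
Otherwise $\xi\le1/n$. We replace $t$ by the point $t'\in\{s,u\}$ with the larger $d_{k-1}$, and obtain $\varphi_k(t)\le2^{1/n}\varphi_{k-1}(t')+\xi$.

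The new points are at least $3\tau_{k-1}$ apart, so $F_k\le2^{1/n}F_{k-1}+1$. Hence $F_n\le2n$ and $d_n\le\log_2(2n+1)$. Eq.~\eqref{eq:trace} completes the proof. \qed
\end{proof}

\section{Efficient Calculation of the $\theta$ Parameters under Token Buckets}\label{sec:calc}

From now on we consider token-bucket tandems. To compare their minimal bounds with the worst case, we first make these bounds explicit. Let $T=\sum_kT_k$, and define
\begin{equation*}
\sigma_k=R_k-\sum_{g\ni k}r_g,\qquad \bar r_f=\sum_{g\succeq f}r_g,\qquad R_k^f=\sigma_k+\bar r_f\quad(k\in f).
\end{equation*}
Here $\sigma_k\ge0$ is the \emph{slack} of server $k$, and $R_k^f>0$ is the rate left after removing the flows strictly below $f$.

All curves that arise are pseudoaffine in the sense of \cite{LMMS06}. If we measure each $\theta_f$ from the latency of $C_f$, the optimization becomes a single linear program.

\begin{lem}\label{lem:lp}
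$W^*-T$ is the minimum of $\sum_fx_f$ over all $x\ge0$ with
\begin{equation}\label{eq:lp}
\sum_{g\preceq f,\ g\ni k}(R_k^gx_g-b_g)\ge0\qquad\text{for all flows $f$ and all $k\in f$}.
\end{equation}
An optimal $x$ gives delay-minimizing parameters $\theta_f=\sum_{k\in f}T_k+\sum_{g\preceq f}x_g$. The parameters obtained after setting $b_0=0$ minimize the backlog bound, and $Q^*=b_0+r_0W^*|_{b_0=0}$.
\end{lem}

We solve this program greedily. Sort the servers once by non-decreasing slack, breaking ties arbitrarily. In this section, ``before'' and ``after'' refer to that order.

\paragraph{Upward pass.}
Each flow $f$ distributes a unit budget over its servers, at price $R_k^f$ per unit of weight. Let $u_k=z_k^c$ if $k$ lies on a child flow $c$ of $f$, and $u_k=\infty$ if $k$ is a leaf of $f$. For $k\in f$ in order, set
\begin{equation*}
z_k^f=\min\Bigl\{u_k,\ \frac1{R_k^f}\Bigl(1-\sum_{j\in f\text{ before }k}R_j^fz_j^f\Bigr)\Bigr\},\qquad\text{and let}\quad Z_f=\sum_{k\in f}z_k^f .
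\end{equation*}
If the budget is used up, we call the server at which this happens the \emph{cut-off} of $f$.

\paragraph{Downward pass.}
Start with $e_k^0=0$ for all $k$. If $f$ has a cut-off $\kappa$, set $x_f=(b_f+e_\kappa^f)/R_\kappa^f$; otherwise set $x_f=0$. For $k\in f$, put
\begin{equation}\label{eq:down}
\tilde e_k^f=[\,b_f+e_k^f-R_k^fx_f\,]^+,
\end{equation}
and pass $e_k^c=\tilde e_k^f$ to the child flow $c\ni k$, if there is one.

\begin{lem}\label{lem:z}
For all flows $g\preceq f$, the following hold:
\begin{itemize}
\item[(a)] $0\le z_k^f\le z_k^g$ for $k\in g$;
\item[(b)] $\sum_{k\in f}R_k^fz_k^f=\sum_{k\in f}\sigma_kz_k^f+\bar r_fZ_f\le1$;
\item[(c)] $0<Z_g\le Z_f$.
\end{itemize}
\end{lem}

The next theorem extends the closed forms for one-hop cross traffic \cite{LMS05} and for sink trees \cite{LMMS06} to arbitrary nesting.

\begin{thm}\label{thm:closed}
In every token-bucket tandem,
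\begin{equation*}
W^*=T+\sum_fb_fZ_f,\qquad Q^*=b_0+r_0\Bigl(T+\sum_{f\ne0}b_fZ_f\Bigr),
\end{equation*}
and the downward pass yields an optimal $x$. Given the nesting tree, the bounds and all optimal parameters are computed with $O(n\log n+\sum_f|f|)$ arithmetic operations.
\end{thm}

\begin{proof}
\underline{Lower bound:} Multiply constraint~\eqref{eq:lp} by $z_k^f-z_k^{f'}\ge0$, where $f'$ is the parent of $f$, and by $z_k^0$ at the root. The sum telescopes to $\sum_g\sum_{k\in g}z_k^g(R_k^gx_g-b_g)\ge0$. By Lem.~\ref{lem:z}(b), every feasible $x$ has $\sum_gx_g\ge\sum_gb_gZ_g$.

\underline{Feasibility:} Let $x$ come from the downward pass. Along the slack order, $R_k^f$ is non-decreasing. By induction from the root, $e_k^f$ and the expression inside the bracket of Eq.~\eqref{eq:down} are therefore non-increasing. This expression is zero at the cut-off, so $\tilde e_k^f=0$ from the cut-off on. In particular, $\tilde e_k^f=0$ for every leaf $k$ of $f$, because the budget is used up at or before such a leaf.

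Now sum $R_k^gx_g-b_g\ge e_k^g-\tilde e_k^g$ over the flows $g\preceq f$ through $k$. The right side telescopes to $e_k^f\ge0$, which proves Eq.~\eqref{eq:lp}.

\underline{Value:} If $z_k^f>0$, the expression inside the bracket is non-negative. If $\tilde e_k^f>0$, then $k$ lies on a child flow $c$ and $z_k^f=z_k^c$. Both statements also hold if $f$ has no cut-off. Moreover, $x_f\sum_kR_k^fz_k^f=x_f$. With $E_f=\sum_{k\in f}z_k^fe_k^f$, we obtain
\begin{equation*}
b_fZ_f+E_f-x_f=\sum_{k\in f}z_k^f\tilde e_k^f=\sum_{c\text{ child flow of }f}E_c .
\end{equation*}
Summing over $f$ and using $E_0=0$ gives $\sum_fx_f=\sum_fb_fZ_f$. The formulas now follow from Lem.~\ref{lem:lp}, since the $Z_f$ do not depend on the bursts. After sorting, each pass takes $O(1)$ operations per pair $(f,k)$ with $k\in f$. \qed
\end{proof}

\section{Tightness of Minimal Bounds under Token Buckets}\label{sec:tb}

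Thm.~\ref{thm:closed} charges a delay of $b_fz_k^f$ to the burst of $f$ at server $k$. We now construct trajectories that realize a large part of all these charges at once.

The idea is to let the bursts travel in a convoy directly ahead of a small amount of foi data. The burst of $f$ stays in the convoy up to a \emph{release server} $i_f\in f$. From there on it runs ahead, and the service it consumes allows the servers to hold back the rest of the convoy. The following lemma turns this construction into a certificate. For $j\le k$, let $\low jk$ be the lowest flow that crosses both $j$ and $k$.

\begin{lem}\label{lem:cert}
Choose a server $i_f\in f$ for every flow. For $1\le j\le k\le n$, let $w_{j,k}\ge0$ be non-decreasing in $j$, and let $K>0$ satisfy
\begin{equation}\label{eq:load}
\sum_{k\ge j}R_k^{\low jk}\,w_{j,k}\le K\qquad\text{for all }j.
\end{equation}
Then
\begin{equation*}
W\ge T+\frac1K\sum_fb_f\sum_{k\in f,\ k\ge i_f}w_{i_f,k}.
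\end{equation*}
\end{lem}

Let the \emph{exit number} $\nu$ be the maximum, over all servers $j$, of the number of different last servers among the flows through $j$.

\begin{thm}\label{thm:log}
Every token-bucket tandem satisfies $Q^*\le cQ$ and $W^*\le cW$ with
\begin{equation*}
c=\min\{\nu,\ 264\log_2(2n)\}.
\end{equation*}
\end{thm}

\begin{proof}
The curve $\alpha_0^d=\gamma_{r_0,0}$ is again a token bucket. By Lem.~\ref{lem:transfer} and Thm.~\ref{thm:closed}, it therefore suffices to show $W\ge T+\frac1c\sum_fb_fZ_f$.

\underline{The factor $\nu$:} Take $i_f=a_f$ and $w_{j,k}=z_k^{\low jk}$. By Lem.~\ref{lem:z}(a), $w_{j,k}$ is non-decreasing in $j$, and $w_{a_f,k}\ge z_k^f$ for $k\in f$. For fixed $j$, the flow $\low jk$ is the lowest flow through $j$ whose last server is at least $k$. It thus takes at most $\nu$ values. By Lem.~\ref{lem:z}(b), each value contributes at most $1$ to Eq.~\eqref{eq:load}. Hence Lem.~\ref{lem:cert} applies with $K=\nu$.

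For the logarithmic factor, we release the bursts later and discard part of the weights. Put $\lambda=\log_2(2n)$.

\underline{Step 1 (leaders):} The \emph{class} of a flow $f$ is $\lfloor\log_2Z_f\rfloor$. By Lem.~\ref{lem:z}(c), classes do not decrease towards the root. A flow is a \emph{leader} if none of its child flows has the same class. Thus two leaders through the same server have different classes. For every flow $f$, fix a leader $f^*\preceq f$ of the same class, so that $Z_{f^*}\ge Z_f/2$.

\underline{Step 2 (windows):} Let $p$ be a leader. Call a flow $g\preceq p$ \emph{thin for $p$} if
\begin{equation*}
\frac{Z_g}{|g|}\le\frac{Z_p}{2|p|}.
\end{equation*}
For $k\in p$, let $\hat z_k^p=0$ if $k$ lies on such a flow, and $\hat z_k^p=z_k^p$ otherwise. The maximal thin flows have disjoint paths, so their values $Z_g$ sum to at most $Z_p/2$. By Lem.~\ref{lem:z}(a), $\sum_k\hat z_k^p\ge Z_p/2$.

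At most one maximal thin flow covers more than half of the path of $p$. If there is one, let the \emph{window} $J_p$ be the part of the path of $p$ upstream or downstream of it, whichever carries more of $\hat z^p$. Otherwise, let $J_p$ be the whole path. In both cases $J_p$ is an interval with $\sum_{k\in J_p}\hat z_k^p\ge Z_p/4$.

Let $i_f$ be the first server of $J_{f^*}$, and define
\begin{equation*}
w_{j,k}=\max\{\hat z_k^p\mid p\text{ is a leader and }j,k\in J_p\},
\end{equation*}
where $\max\emptyset=0$. Since windows are intervals, $w_{j,k}$ is non-decreasing in $j\le k$. Furthermore,
\begin{equation}\label{eq:gain}
\sum_{k\in f,\ k\ge i_f}w_{i_f,k}\ge Z_{f^*}/4\ge Z_f/8 .
\end{equation}
It remains to bound the left side of Eq.~\eqref{eq:load}. Fix $j$. The flows through $j$ form a chain in the nesting tree. Let $P$ be the set of leaders $p$ with $j\in J_p$; they all lie on this chain.

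\underline{Step 3 (few windows contain $j$):} Let $p'$ be three positions below $p$ in $P$. Their classes differ by at least $3$, so $Z_{p'}<Z_p/4$. If $|p'|>|p|/2$, then $p'$ would be thin for $p$, and its path would be disjoint from $J_p$. This is impossible, as both contain $j$. Hence the path length at least halves every three positions, and $|P|\le3\lambda$. With Lem.~\ref{lem:z}(b),
\begin{equation}\label{eq:slack}
\sum_{k\ge j}\sigma_kw_{j,k}\le\sum_{p\in P}\sum_{k\in p}\sigma_kz_k^p\le3\lambda .
\end{equation}

\underline{Step 4 (few classes contribute):} Call a flow $g$ \emph{active} if $g=\low jk$ for some $k\ge j$ with $w_{j,k}>0$. In that case some $p\in P$ has $g\preceq p$ and $\hat z_k^p>0$, so $g$ is not thin for $p$. Thus $Z_p/Z_g<2|p|/|g|$, and the part of the chain from $g$ to $p$ meets at most $\log_2(|p|/|g|)+3$ classes.

Let $g_1$ be the lowest active flow and $p_1$ such a leader for it. Let $g_2$ be the lowest active flow strictly above $p_1$, with leader $p_2$, and so on. The parts from $g_i$ to $p_i$ are disjoint and cover all active flows. There are at most $|P|$ of them, and $\sum_i\log_2(|p_i|/|g_i|)\le\log_2n$. Hence the active flows belong to at most $\lambda+3|P|\le10\lambda$ classes.

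\underline{Step 5 (each class contributes a constant):} Fix one of these classes, and let $g^-$ and $g^+$ be its lowest and highest flows on the chain. Consider the servers $k\ge j$ for which $\low jk$ is in this class. By Lem.~\ref{lem:z}(b), they have $\bar r_{\low jk}\le\bar r_{g^-}\le1/Z_{g^-}$.

If $\low jk=g^-$, then $w_{j,k}\le z_k^{g^-}$ by Lem.~\ref{lem:z}(a). Otherwise, every leader $p\succeq\low jk$ lies above $g^+$, because no flow of this class strictly above $g^-$ is a leader. Then $w_{j,k}\le z_k^{g^+}$. So these servers contribute at most $(Z_{g^-}+Z_{g^+})/Z_{g^-}\le3$ to $\sum_{k\ge j}\bar r_{\low jk}w_{j,k}$. By Step~4, the whole sum is at most $30\lambda$.

Together with Eq.~\eqref{eq:slack}, this proves Eq.~\eqref{eq:load} with $K=33\lambda$. Lem.~\ref{lem:cert} and Eq.~\eqref{eq:gain} give $W\ge T+\sum_fb_fZ_f/(264\lambda)$. \qed
\end{proof}

\begin{rem}
For $\nu=1$ we recover the tightness of the LUDB in sink-tree tandems \cite{LMMS06}. One-hop cross traffic has $\nu\le2$; there, the argument resembles the linear-programming proofs of the factor $2$ in prophet inequalities (cf.\ \cite{Ala14}). By Thm.~\ref{thm:onehop}, no guarantee in terms of $\nu$ alone holds once cross flows may have two segments.
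\end{rem}

Finally, we show that both terms of Thm.~\ref{thm:log} have the right order.

\begin{thm}\label{thm:loglower}
For every $n=2^L$, there is a token-bucket tandem of $n$ fully loaded servers with $\nu=L+1$, $Q^*\ge(1+L/4)\,Q>0$ and $W^*\ge(1+L/4)\,W>0$.
\end{thm}

\begin{proof}
Let $\beta_k(t)=t$ and $\alpha_0(t)=t/(2n)$. Every dyadic interval of servers is the path of one cross flow $f$, of rate $1/(2|f|)$. The cross flow on the whole tandem has burst $1$, and all other bursts are $0$. Then $\nu=L+1$, all slacks vanish, and $\bar r_f=1/|f|$ for every cross flow. The upward pass gives $z_k^f=1$ for all cross flows. By Thm.~\ref{thm:closed}, $W^*=n$ and $Q^*=r_0n$; in particular, $Q,W>0$ by Thm.~\ref{thm:n}. In view of Eq.~\eqref{eq:trace}, it suffices to show that $t_n-t_0\le n/(1+L/4)$ for every trace.

The token level $\chi_f(t)=\inf_{s\le t}\{b_f+r_f(t-s)-A_f(t)+A_f(s)\}$ lies in $[0,b_f]$. For $s\le t$ it satisfies $A_f(t)-A_f(s)\le r_f(t-s)+\chi_f(s)-\chi_f(t)$. For a time $t$ at the output of server $k$, define
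\begin{equation*}
\Phi_k(t)=\sum_{f\ni k}\bigl(\chi_f(t_{a_f-1})+r_f(t-t_{a_f-1})\bigr).
\end{equation*}
Let $s$ be a witness for $t$. Since $\sum_{f\ni k}r_f=1$, Eq.~\eqref{eq:key} gives
\begin{equation*}
\Phi_k(t)\le\sum_{f\ni k}\bigl(\chi_f(s_{a_f-1})+r_f(s-s_{a_f-1})\bigr).
\end{equation*}
For $k=1$, the right side is at most $1$. For $k>1$, the flows starting at $k$ contribute $0$, and the others contribute at most $\Phi_{k-1}(s)$. Hence $\Phi_k\le1$ for all $k$. The increments $\Delta_j=t_j-t_{j-1}$ of any trace therefore satisfy
\begin{equation*}
\sum_{j\le k}\frac{\Delta_j}{|\low jk|}=\sum_{f\ni k}r_f(t_k-t_{a_f-1})\le1\qquad\text{for all }k.
\end{equation*}

Let $c_0=1$ and $c_{l+1}=c_l(1-c_l/4)$. We claim the following for a dyadic interval $I$ of size $N=2^l$: if $\sum_{j\in I,\,j\le k}\Delta_j/|\low jk|\le\mu$ for all $k\in I$, then $\sum_{j\in I}\Delta_j\le c_lN\mu$. This is clear for $l=0$. In an interval of size $2N$, the first half has a sum $X\le c_lN\mu$, and the second half satisfies the hypothesis with $\mu-X/(2N)$. The total is at most
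\begin{equation*}
c_lN\mu+(1-c_l/2)X\le c_{l+1}\cdot2N\mu,
\end{equation*}
which proves the claim. Since $1/c_{l+1}\ge1/c_l+1/4$, we conclude that $t_n-t_0\le c_Ln\le n/(1+L/4)$. \qed
\end{proof}

\section{Conclusion}

We have determined how much accuracy the FIFO residual service curves can lose in nested tandems when all their parameters are optimal. Under PWL curves, the supremum of the ratio to the worst case is exactly the number of servers. Under token buckets and rate-latency servers, it is $\Theta(\log n)$ for tandems of at most $n$ servers, and a tool can obtain the optimal parameters in two passes without a solver.

These are worst-case ratios. The examples use widely spread parameters or full load, and we have not optimized the constant $264$, so the exit number gives the better guarantee on short tandems. The results do not cover non-nested tandems, packetization or link shaping. They do show that a better search for $\theta$ cannot give a constant-factor guarantee on nested tandems. Whether another polynomial-time analysis can do so is left open.

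\appendix

\section{Proofs for Section 3 (System Model)}

\begin{proof}[of Lem.~\ref{lem:transfer}]
Write $W_d$ and $W_d^*$ for the quantities of the tandem with $\alpha_0^d$. We first show that
\begin{equation}\label{eq:ext}
W_d>d\quad\Longrightarrow\quad Q\ge\alpha_0(d).
\end{equation}
If $W_d>d$, some trajectory of that tandem has $A_0(y)>D_0^n(y+d)$ at some time $y$. The trace of $t_n=y+d$ then has $t_0<y$, so $t_n>t_0+d$.

We modify this trajectory. At each server $k$, keep the arrivals up to $t_{k-1}$ and the departures up to $t_k$. For $t\le t_k$, the time $\pi_k(t)$ and the witnesses for $t$ are at most $t_{k-1}$. The kept departures thus remain valid however the arrivals continue. After $t_k$, let the aggregate output be $\max\{D^k(t_k),A^k\otimes\beta_k(t)\}$. Each cross flow $f$ stops sending at $t_{a_f-1}$. The foi sends at rate $\alpha_0(d)/d$ during $[t_0,t_0+d]$ and then stops.

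The foi conforms to $\alpha_0$. Before $t_0$, this follows from $\alpha_0^d\le\alpha_0$. In an interval $[t_0-x,t_0+x']$ with $x\ge0$ and $0\le x'\le d$, it sends at most
\begin{equation*}
\alpha_0(d+x)-(d-x')\frac{\alpha_0(d)}d\le(x+x')\frac{\alpha_0(d+x)}{d+x}\le\alpha_0(x+x'),
\end{equation*}
because $\alpha_0(t)/t$ is non-increasing. The case $x=0$ also covers intervals that start after $t_0$. At time $t_0+d<t_n$, at most $A_0(t_0)$ has left the tandem, so the backlog is at least $\alpha_0(d)$. This proves Eq.~\eqref{eq:ext}.

We may assume $Q<\infty$. Take $d>0$ with $\alpha_0(d)>Q$. Then $W_d\le d$, and so $W_d^*\le cd$. For any $d'>cd$, there are thus parameters with $C_0(d'+x)\ge\alpha_0^d(x)$ for all $x\ge0$. By concavity, $\alpha_0^d(x)\ge\alpha_0(d'+x)-\alpha_0(d')$. As $C_0$ does not depend on the curve of the foi, $v(\alpha_0,C_0)\le\alpha_0(d')$ in the original tandem. Hence $Q^*\le\alpha_0(cd)\le c\,\alpha_0(d)$.

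Finally, $Q\ge\alpha_0(0^+)$, since the foi can send this amount arbitrarily fast while $D^1\le\beta_1$. As $\alpha_0$ is continuous, strictly increasing and unbounded on $(0,\infty)$, we can let $\alpha_0(d)$ decrease to $Q$. \qed
\end{proof}

\section{Proofs for Section 5 (Efficient Calculation of the $\theta$ Parameters under Token Buckets)}

\begin{proof}[of Lem.~\ref{lem:lp}]
All operations in the nesting tree are monotone in the service curves. We may therefore change a parameter $\theta_f$ whenever this enlarges $S_f$. We show from the leaves upwards that, after such changes,
\begin{gather*}
C_f=\delta_{L_f}\otimes\min_{k\in f}\gamma_{R_k^f,\,c_k^f},\qquad\text{where}\\
L_f=\sum_{k\in f}T_k+\sum_{g\prec f}x_g,\qquad c_k^f=\sum_{g\prec f,\ g\ni k}(R_k^gx_g-b_g)\ge0,
\end{gather*}
and $x_g=\theta_g-L_g\ge0$.

Suppose that $C_f$ has this form. Let $\underline x_f$ be the least $x\ge0$ with $c_k^f+R_k^fx\ge b_f$ for all $k\in f$. Then $C_f\le b_f$ on $[0,L_f+\underline x_f]$. For a cross flow $f$, the curve $S_f$ thus vanishes on this interval for every $\theta_f$. Raising a smaller $\theta_f$ to $L_f+\underline x_f$ does not decrease $S_f$ at later times either. So we may restrict $\theta_f$ to the values $L_f+x_f$ with $x_f\ge\underline x_f$. These are exactly the $x_f\ge0$ that satisfy Eq.~\eqref{eq:lp} for $f$. For each of them,
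\begin{equation*}
S_f=\delta_{\theta_f}\otimes\min_{k\in f}\gamma_{R_k^f-r_f,\ c_k^f+R_k^fx_f-b_f}.
\end{equation*}
A leaf has the curve $\delta_{T_k}\otimes\gamma_{R_k,0}$. Convolving such curves adds their shifts and takes the minimum of their concave parts. This gives the stated form for the parent.

At the root, $R_k^0\ge r_0>0$. Hence $h(\alpha_0,C_0)=L_0+\underline x_0$ and $v(\alpha_0,C_0)=b_0+r_0L_0$. The first identity gives the linear program. For $b_0=0$ we have $\underline x_0=0$, so the program then minimizes $L_0$. With the second identity, this gives the claim on the backlog. \qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:z}]
Parts (a) and (b) hold by construction. For (c), note that the upward pass buys the cheapest weight first. It therefore solves the fractional knapsack problem of maximizing $\sum_{k\in f}z_k$ subject to $0\le z_k\le u_k$ and $\sum_{k\in f}R_k^fz_k\le1$. For a child flow $c$, the vector $z^c$ extended by zeros is feasible, because $R_k^f\le R_k^c$. Hence $Z_c\le Z_f$. A flow without child flows has $u_k=\infty$ throughout, so its value is positive. \qed
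\end{proof}

\section{Proofs for Section 6 (Tightness of Minimal Bounds under Token Buckets)}

\begin{proof}[of Lem.~\ref{lem:cert}]
It suffices to treat zero latencies. Indeed, given a trajectory for zero latencies, shift the input of server $k$ by $\sum_{j<k}T_j$ and its output by $\sum_{j\le k}T_j$. This is a trajectory of the original tandem, and the delay of the foi has grown by $T$.

\underline{Construction:} Fix $\epsilon>0$ and divide $[0,\epsilon]$ into consecutive slots $I_1,\dots,I_{n+1}$ of equal length. For $i\le k$, let $B_{i,k}$ be the sum of $b_f$ over the flows $f\ni k$ with $i\le i_f\le k$. Starting from $\tau_0=0$, define
\begin{gather*}
V_{i,k}=B_{i,k}+\sum_{f\ni k}r_f[\tau_{a_f-1}-\tau_{i-1}]^+,\\
m_k=\max_{i\le k}\{\tau_{i-1}+V_{i,k}/R_k\},\qquad\tau_k=\max\{\tau_{k-1},\ m_k-\epsilon\}.
\end{gather*}
Flow $f$ sends at rate $r_f$ during $[0,\tau_{a_f-1}]$, and it sends its burst $b_f$ evenly during $\tau_{a_f-1}+I_{i_f}$. The foi also sends a \emph{probe} at rate $r_0$ during $I_{n+1}$, which we treat as a burst with release server $n+1$. All arrival curves are respected.

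Server $k$ holds each burst whose release server is larger than $k$ for exactly $\tau_k-\tau_{k-1}$ time units. It forwards all other data immediately. By induction, a burst with release server $i$ reaches a server $k$ of its path during $\tau_{\min\{i,k\}-1}+I_i$. So the held data arrive after all forwarded data, and FIFO is respected.

\underline{Service guarantee:} We only need to check times $t$ with $D^k(t)<A^k(t)$. At such a time all forwarded data have left, $\tau_k>\tau_{k-1}$, and $\tau_{k-1}\le t\le\tau_k+\epsilon=m_k$. Let $i$ attain the maximum in $m_k$. No held data arrive before $\tau_{i-1}$, and at least $V_{i,k}$ of the forwarded data arrive after $\tau_{i-1}$. Hence
\begin{equation*}
D^k(t)\ge A^k(\tau_{i-1})+V_{i,k}\ge A^k(\tau_{i-1})+R_k(t-\tau_{i-1}).
\end{equation*}
We have thus constructed a trajectory, and its probe has delay $\tau_n$.

\underline{Certificate:} The $\tau_k$ depend continuously on $\epsilon$. In the limit $\epsilon\to0$, they satisfy $W\ge\tau_n$ and $R_k(\tau_k-\tau_{i-1})\ge V_{i,k}$ for all $i\le k$. Put $\Delta_j=\tau_j-\tau_{j-1}\ge0$.

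For $f\ni k$, the term $[\tau_{a_f-1}-\tau_{i-1}]^+$ is the sum of $\Delta_j$ over the servers $j\in[i,k]$ that $f$ does not cross. The flows through $k$ that miss $j$ are exactly those through $k$ strictly below $\low jk$. The inequalities therefore become
\begin{equation*}
\sum_{j=i}^kR_k^{\low jk}\Delta_j\ge B_{i,k}.
\end{equation*}
Multiply by $w_{i,k}-w_{i-1,k}\ge0$, where $w_{0,k}=0$, and sum over all $i\le k$. This yields
\begin{equation*}
\sum_j\Delta_j\sum_{k\ge j}R_k^{\low jk}w_{j,k}\ \ge\ \sum_fb_f\sum_{k\in f,\ k\ge i_f}w_{i_f,k}.
\end{equation*}
By Eq.~\eqref{eq:load}, the left side is at most $K\tau_n\le KW$. \qed
\end{proof}

\end{document}
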